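# The Price of Stochastic Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Path planning by stochastic dominance requires deterministic state transitions and stochastically consistent edge costs. Wellman, Ford, and Larson asked whether problems with uncertain transitions can be brought into this form by moving their uncertainty into the costs. We answer this question for finite-horizon open-loop planning, and for reformulations that turn each action into one edge and have utilities in $[0,1]$. Every problem with $S$ states and horizon $n$ has an exact reformulation with one node per step and polynomially many arrival times, but it shrinks the differences between plans by a factor of order $\sqrt S$ per step. We prove that this rate is optimal in the worst case, however many arrival times are used. For large $S$, exponential shrinkage persists even with $2^{cS}$ nodes per step, for a constant $c>0$. With one node per step, the worst-case loss is polynomial in $n$ for three states and exponential for four. For fixed $S$ and doubly stochastic transitions, it is at most quasi-polynomial.

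## 1 INTRODUCTION

Most models of planning under uncertainty let an action lead to several possible states. Stochastic path planning instead fixes the node at which an edge ends, and leaves only its cost uncertain. Wellman, Ford, and Larson (1995) showed that such problems can be solved by priority-first search with dominance pruning (PFS-Dominance), provided that a later departure never improves the distribution of arrival times. They called this condition *stochastic consistency*. In closing, they speculated that problems of the first kind might be reformulated as consistent problems of the second kind, without an undue increase in the state space.

In this paper, we determine what such a reformulation costs when plans are open-loop and actions become edges one for one. An exact reformulation of polynomial size always exists. Its price is paid in precision: on a utility scale from 0 to 1, it may place excellent and terrible plans exponentially close together. Our main result is that in the worst case, no reformulation of this kind avoids the price without exponentially many nodes. This matters whenever distributions are estimated, rounded, or compared by approximate dominance, since the errors can then swamp the differences between plans.

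The next section defines the problem. We then give the general reformulation and a matching lower bound. Later sections locate the onset of exponential loss between three states and four, and show that doubly stochastic problems escape it. We close with related work and open questions.

## 2 MOVING UNCERTAINTY INTO EDGE COSTS

A *planning problem* has a set $Q$ of $S$ states, an initial distribution $\beta$, a horizon $n$, and a payoff vector $g\in[0,1]^Q$. At step $t$ there are finitely many actions $a$, each with a row-stochastic matrix $P_{t,a}$. The value of a plan $\mathbf a=(a_1,\dots,a_n)$ is
$$p(\mathbf a)=\beta P_{1,a_1}\cdots P_{n,a_n}\,g .$$

An edge of a network assigns to each departure time $x$ a distribution of arrival times no earlier than $x$. The edge is *consistent* iff, for every $z$, the probability of arriving by $z$ is nonincreasing in $x$. Equivalently, the arrival time is $\varphi(x)$ for a random nondecreasing function $\varphi$. (Use one uniformly drawn quantile for all $x$.) These functions are drawn independently along a path.

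A *reformulation of width $N$* is a network of consistent edges with layers $0,\dots,n$, each containing at most $N$ nodes. Travel starts from a single origin at time 0. Every node of layer $t-1$ has exactly one edge into layer $t$ for each action of step $t$, so that plans correspond to paths. Parallel edges are allowed. Each final node has a nonincreasing utility function $u:\mathbb R\to[0,1]$. Let $q(\mathbf a)$ be the expected utility of the path for $\mathbf a$.

The reformulation is *exact with gain $\alpha>0$* iff $q-\alpha p$ is constant. In that case, optimal paths are precisely optimal plans. Our lower bounds apply to a much weaker requirement. Call a plan *good* if $p\ge0.9$ and *bad* if $p\le0.1$. The *margin* is the least value of $q(\mathbf a)-q(\mathbf a')$ over good $\mathbf a$ and bad $\mathbf a'$. Gain $\alpha$ implies margin at least $0.8\alpha$.

For an example, suppose that an operator cannot see whether a valve is open, and at each step either turns it or leaves it alone. We might represent "open" by an early arrival and "closed" by a late one. But turning the valve would then require the late traveler to overtake the early one, which consistency forbids. A better idea is to let each turn add a minute, so that the state is the parity of the arrival time. Now the edges are consistent, but the payoff is not monotone in time. The next section shows how to repair this.

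Table 1 summarizes the results. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

| Problems | Width | Gain always achievable | Upper bound on worst-case margin |
|---|---|---|---|
| $S$ states | 1 | $(3S)^{-n/2}/(64n^2S^2)$ | $C(C/S)^{(n-1)/2}$ |
| $S$ states, $S$ large | $2^{cS}$ | as above | $S2^{-n}$ |
| 3 states | 1 | $1/(24(n+1)^2)$ | |
| 4 states | 1 | as in the first row | $2\rho^{\,n-1}$, with $\rho<1$ |
| doubly stochastic, $S$ fixed | 1 | $n^{-O(\log n)}$ | |

Table 1: The price of stochastic consistency.

## 3 ORDERED SIMULATIONS

An *ordered simulation* of size $M$ and strength $\gamma$ consists of:

- linearly ordered sets $Y_0,\dots,Y_n$, each with at most $M$ elements;
- a random initial element $y_0\in Y_0$;
- for each step $t$ and each action, an independent random nondecreasing map $Y_{t-1}\to Y_t$;
- a *readout* $w:Y_n\to[-1,1]$ such that $\mathbb E\,w(y_n)=\gamma\,p(\mathbf a)$ for every plan, where $y_n$ is the element reached.

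The readout need not be monotone.

**Lemma 1** *An ordered simulation of size $M$ and strength $\gamma$ yields an exact reformulation of width one with gain $\gamma/(4M)$, and with at most $2M$ possible arrival times per node.*

*Proof*: Identify each element with its rank $y\in\{1,\dots,M\}$. On the first edge, draw $y_0$ and toss a fair coin. The coin decides whether the traveler will occupy position $z=y$ or the mirror position $z=2M+1-y$ throughout the trip. Position $z$ in layer $t\ge1$ stands for time $2Mt+z$. Reversing both orders keeps a map nondecreasing, and the two halves never cross, so the edges are consistent at these scheduled times. A traveler arriving at any other time waits for the next scheduled one. If there is none, the edge takes time $4M$. This preserves consistency.

At a final position $z$ representing $y$, set
$$u=\frac{2M-z+(1+w(y))/2}{2M}.$$
This lies in $[0,1]$ and is nonincreasing in $z$, so it extends to a utility function on $\mathbb R$. Because of the mirror, $\mathbb Ez=M+\frac12$ for every plan. Hence $q=\frac12+\gamma p/(4M)$. QED.

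## 4 A GENERAL REFORMULATION

The valve example shows that time can carry one bit through any sequence of flips. We now carry a distribution over $S$ states in the bias of one bit.

Take vectors $h_0,\dots,h_{L-1}\in\{\pm1\}^Q$ such that the coordinates of a uniformly chosen $h_x$ are unbiased and four-wise independent. Such a list exists with $L\le4S^2$ (Alon, Babai, & Itai 1986). We read subscripts modulo $L$, and put $\lambda=(3S)^{-1/2}$.

For any vector $y$, the variable $X=h_x\cdot y$ has $\mathbb EX^2=\|y\|_2^2$ and $\mathbb EX^4\le3\|y\|_2^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\|y\|_2/\sqrt3\ge\lambda\|y\|_1 .$$
The left side is the support function of the convex set $\{\mathbb E_x[b_xh_x]:|b_x|\le1\}$. The right side is that of the cube $[-\lambda,\lambda]^Q$. Thus for every $z\in[-1,1]^Q$ there are numbers $b_x(z)\in[-1,1]$ with
$$\mathbb E_x[b_x(z)\,h_x]=\lambda z.\tag{1}$$

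The following simulation, called **Sign-Relay**, uses these numbers.

**Input**: a planning problem.

**Data structures**: the sets $Y_t=\{0,\dots,tL\}\times\{0,\dots,t\}$, ordered lexicographically, with $y_0=(0,0)$.

**Procedure**, at step $t$ from $(x,c)$, for an action with matrix $P$:

1. Draw $\xi$ uniformly from $\{0,\dots,L-1\}$, and let $x'=x+\xi$.
2. Draw $d\in\{0,1\}$ so that $(-1)^d$ has mean $b_x(Ph_{x'})$. If $t=1$, use mean $\beta Ph_{x'}$ instead.
3. Move to $(x',c+d)$.

**Readout**: $w(x,c)=(-1)^c\,b_x(g)$.

**Theorem 1** *Every planning problem with $S$ states and horizon $n$ has an exact reformulation of width one, with $O(n^2S^2)$ possible arrival times per node and gain at least $(3S)^{-n/2}/(64n^2S^2)$.*

*Proof*: Use the same $\xi$ for all elements of $Y_{t-1}$, and the same $d$ for elements with the same $x$. The resulting map is increasing.

Let $\beta_t$ be the state distribution after $t$ steps of the plan. We claim that
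$$\mathbb E[(-1)^{c_t}\mid x_t\equiv x]=\lambda^{t-1}\beta_th_x .$$
This holds for $t=1$ by construction. For $t>1$, the residue of $x_t$ is uniform and independent of $(x_{t-1},c_{t-1})$. By (1), the conditional mean given $x_t\equiv x'$ is therefore
$$\mathbb E_x\big[\lambda^{t-2}(\beta_{t-1}h_x)\,b_x(Ph_{x'})\big]=\lambda^{t-1}\beta_{t-1}Ph_{x'},$$
as claimed. One more use of (1) gives $\mathbb E\,w(y_n)=\lambda^n\beta_ng$. The size is $(nL+1)(n+1)\le16n^2S^2$, and Lemma 1 applies. QED.

Given exact arithmetic, then, PFS-Dominance can be applied to every finite-horizon open-loop planning problem. We show next that the loss of order $\sqrt S$ per step cannot be avoided.

## 5 THE LOWER BOUND

### 5.1 A NORM ON ARRIVAL DISTRIBUTIONS

We need a measure of the difference between arrival distributions that no consistent edge can increase. For a finitely supported signed measure $\mu$ on the line, let $K_k(\mu)$ be the maximum of $\sum_{i=1}^k|\mu(I_i)|$ over disjoint intervals $I_1,\dots,I_k$. Define
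$$\|\mu\|^2=\sum_{l\ge0}\big(4^{-l}K_{8^l}(\mu)\big)^2 .$$
This is a norm. A unit point mass has norm less than 2, and $|\mu(I)|\le\|\mu\|$ for every interval $I$. Pushing $\mu$ forward by a nondecreasing function cannot increase the norm, since disjoint intervals have disjoint intervals as preimages.

The norm also exhibits square-root cancellation under random signs. This property, known as *type 2*, is not new: up to equivalence of norms it is a case of a theorem of Pisier and Xu (1987). We include a proof for completeness.

**Lemma 2** *There is an absolute constant $\tau$ such that, for independent uniform signs $\varepsilon_i$,*
$$\mathbb E\Big\|\sum_i\varepsilon_i\mu_i\Big\|^2\le\tau^2\sum_i\|\mu_i\|^2 .$$

*Proof*: We work with cumulative functions, defined on the union of the supports together with one earlier point, where they vanish. For any function, let $K_k$ be the largest sum of absolute increments over $k$ nonoverlapping intervals. This agrees with the definition above.

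Consider first functions $f_i$ with $|f_i|\le h_i$ and total variation at most $Jh_i$. Put $H^2=\sum h_i^2$, which we may assume positive, and $G=\sum\varepsilon_if_i$. We claim that if $k$ and $J$ are powers of two and $R=\max(k,J)$, then
$$\big(\mathbb EK_k(G)^2\big)^{1/2}\le CH\,k^{3/4}J^{1/2}R^{-1/4}.\tag{2}$$

Interpolate the $f_i$ linearly and change variables to
$$s=H^{-2}\sum_ih_i\cdot(\text{variation of $f_i$ so far}).$$
Extending by constants if necessary, we obtain continuous functions on $[0,J]$ with $\sum_i(f_i(s)-f_i(s'))^2\le2H^2|s-s'|$. Hence
$$\mathbb E\,G(s)^4\le3H^4,\qquad\mathbb E\,(G(s)-G(s'))^4\le12H^4|s-s'|^2 .$$
At level $j\ge0$, divide $[0,J]$ into $R2^j$ equal cells, and let $\Delta_j$ be the vector of increments of $G$ over them. Then $\mathbb E\|\Delta_j\|_4^4\le12H^4J^2/(R2^j)$.

By continuity, it suffices to consider intervals with dyadic endpoints. Each is the union of a block of level-0 cells and at most two cells of every finer level. By Hölder's inequality, level $j\ge1$ contributes at most $(2k)^{3/4}\|\Delta_j\|_4$ to $K_k(G)$. The sum of these contributions satisfies (2). If $k\ge J$, the blocks contribute at most $k^{3/4}\|\Delta_0\|_4$. If $k<J$, their endpoints are integers, each used at most twice, so they contribute at most $(2k)^{3/4}\big(2\sum_{s=0}^JG(s)^4\big)^{1/4}$. Both bounds satisfy (2), which proves the claim.

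Now let $F$ be the cumulative function of a measure $\mu$, and put $h_j=8^{-j}K_{8^j}(F)$. The $h_j$ are nonincreasing with limit zero, and $\|\mu\|^2=\sum_j4^jh_j^2$. Define $F_j$ from left to right: it starts at zero, and is reset to $F$ whenever it would differ from $F$ by more than $h_j$. Its jumps are increments of $F$ over nonoverlapping intervals, each exceeding $h_j$ in size. So there are fewer than $8^j$ of them, and their total size is at most $8^jh_j$. In particular $F_0=0$, and
$$F=\sum_{j\ge0}(F_{j+1}-F_j).$$
The $j$th term is bounded by $2h_j$ and has variation at most $9\cdot8^jh_j$.

Decompose every $\mu_i$ in this way, with numbers $h_{i,j}$, and let $H_j^2=\sum_ih_{i,j}^2$. Applying (2) with $k=8^l$ and $J=8^j$ gives
$$4^{-l}\Big(\mathbb EK_{8^l}\Big(\sum_i\varepsilon_i\mu_i\Big)^2\Big)^{1/2}\le C\sum_{j\ge0}2^{-|l-j|/4}\,2^jH_j .$$
Convolution with a summable sequence is bounded on $\ell_2$. Squaring and summing over $l$ therefore yields at most $C\sum_j4^jH_j^2=C\sum_i\|\mu_i\|^2$. QED.

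### 5.2 THE HARD PROBLEM

A *register* has an index $i\in[m]=\{1,\dots,m\}$ and a sign $\sigma$, both initially 1. A *command* is a pair $(\varepsilon,i')\in\{\pm1\}^m\times[m]$. It takes $(i,\sigma)$ to $(i',\sigma\varepsilon_i)$.

The nodes of a network could easily track a single register, so we use $r$ of them. One register is chosen uniformly at the start, and the state consists of its name, index, and sign. There are thus $2rm$ states. An action specifies a command for each register. The payoff is 1 if the final sign is positive and 0 otherwise. The value of a plan is therefore the fraction of the registers whose commands produce a positive sign.

**Theorem 2** *Let $S\ge2$ and $n,N\ge1$, and put $\ell=\log_2(2N)$. There is a planning problem with at most $S$ states and horizon $n$, having both good and bad plans, for which every reformulation of width $N$ has margin at most*
$$C\ell\,(C\ell/S)^{(n-1)/2}.$$

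*Proof*: Take $r=10\lceil\ell\rceil$ and $m=\lfloor S/(2r)\rfloor$. If $m=0$, the bound is at least 1 for a suitable $C$, and the valve problem will do. Otherwise $m\ge S/(4r)$. Consider a reformulation of the register problem with margin $\alpha>0$. We construct a random plan whose path always visits the same nodes. We then show that its arrival time says almost nothing about most of the signs.

Starting from the origin, repeatedly move to a node that is reached by at least a $1/N$ fraction of the actions. Draw each action independently and uniformly among those that follow this sequence of nodes.

Let $\Omega$ be the set of the $(m2^m)^n$ command sequences for one register. For a set $Z$ of registers, write $\mathbf a_Z$ for their commands. Choose a maximal $Z$ for which some $y$ satisfies
$$\Pr(\mathbf a_Z=y)\ge(2^n/|\Omega|)^{|Z|}.$$
The empty set qualifies. Since the left side is at most $N^n|\Omega|^{-|Z|}$, we have $|Z|\le\log_2N\le r/10$. From now on we condition on $\mathbf a_Z=y$. The actions at different steps remain independent.

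Fix a set $I$ of $k\ge1$ registers outside $Z$. Let $W_t$ be $(m2^m)^k$ times the largest probability of any value of the step-$t$ commands for $I$. By independence and the maximality of $Z$,
$$W_1\cdots W_n\le2^{nk}.\tag{3}$$

Fix also the nondecreasing functions on all the edges. After $t$ steps, let $X_t$ be the arrival time, $i_t\in[m]^I$ the vector of indices, and $\sigma_{I,t}$ the product of the signs of the registers in $I$. Define the finitely supported measures
$$\mu_{t,i}=m^k\,\mathbb E\big[\sigma_{I,t}\,\mathbf 1\{i_t=i\}\,\delta_{X_t}\big].$$
Then $\|\mu_{1,i}\|\le2W_1$.

Consider an action at step $t\ge2$, with sign vectors $\varepsilon^j$ for $j\in I$ and new index vector $i'$. Its contribution to $\mu_{t,i'}$ is $m^k$ times its probability times a nondecreasing pushforward of
$$\nu_\varepsilon=m^{-k}\sum_{i\in[m]^I}\Big(\prod_{j\in I}\varepsilon^j_{i(j)}\Big)\mu_{t-1,i}.$$
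By the triangle inequality, $\|\mu_{t,i'}\|\le W_t\,\mathbb E_\varepsilon\|\nu_\varepsilon\|$, where the signs are now uniform. Applying Lemma 2 once for each register in $I$ gives
$$\|\mu_{t,i'}\|\le W_t\,(\tau/\sqrt m)^k\max_i\|\mu_{t-1,i}\| .$$

Write $\sigma_I=\sigma_{I,n}$ and $\theta=2(2\tau/\sqrt m)^{n-1}$. The measure $\mathbb E[\sigma_I\delta_{X_n}]$ is the average of the $\mu_{n,i}$, so by (3) its norm is at most $2\theta^k$. The utility function at the common final node is a mixture of indicators of intervals, and so is the constant 1. Averaging over the edge functions, we obtain
$$|\mathbb E[\sigma_I\,q(\mathbf a)]|\le2\theta^{|I|},\qquad|\mathbb E\sigma_I|\le2\theta^{|I|}.\tag{4}$$

Finally, let $\sigma_j$ be the final sign of register $j$, and put
$$D=\prod_{j\notin Z}(1+\sigma_j)-\prod_{j\notin Z}(1-\sigma_j).$$
The plan is good whenever $D>0$ and bad whenever $D<0$. So there is a threshold $q_0\in[0,1]$ for which
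$$\mathbb E[D\,(q-q_0)]\ge\tfrac\alpha2\,\mathbb E|D|.\tag{5}$$
Expanding over sets $I$ disjoint from $Z$ gives $D=2\sum_{|I|\text{ odd}}\sigma_I$ and $|D|=2\sum_{|I|\text{ even}}\sigma_I$.

Suppose $r\theta\le1/8$. Then $\sum_{I\ne\emptyset}\theta^{|I|}\le2r\theta$. By (4), the left side of (5) is at most $16r\theta$, while $\mathbb E|D|\ge2-8r\theta\ge1$. Hence $\alpha\le32r\theta$. This inequality is trivial when $r\theta>1/8$. Substituting $r\le20\ell$ and $m\ge S/(4r)$ gives the stated bound. QED.

At width one, Theorems 1 and 2 show that the best worst-case rate of decay per step is $\Theta(S^{-1/2})$. The register problem has exponentially many actions, but exponential loss does not depend on this.

**Corollary 1** *There is a constant $c>0$ with the following property. For all large $S$ and all $n$, some problem with at most $S$ states and horizon $n$ forces margin at most $S2^{-n}$ on every reformulation of width at most $2^{cS}$. The same bound holds for a problem with two actions per step and horizon at most $nS$.*

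*Proof*: Choose $c$ so that $C\ell/S\le1/4$ in Theorem 2. For the second statement, spell out each action as $2rm\le S$ binary choices. The first $rm$ say, for each register and index, whether to flip the sign there. The others say, for each register and index, whether to move to that index. A composition of consistent edges is consistent, so a reformulation of the binary problem yields one of the original problem, with no greater width and no smaller margin. QED.

Exponentially many nodes do suffice. Let the nodes record the state distribution, rounded down to multiples of $1/(3nS)$ after each step. The accumulated $\ell_1$ error is at most $1/3$, so the final node distinguishes good plans from bad ones. This gives margin 1 at width $(3nS+1)^S$.

## 6 THREE STATES AND FOUR

Theorem 2 is informative only when $S$ exceeds a large constant. For width one, we can say exactly where exponential loss begins.

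### 6.1 THREE STATES

**Theorem 3** *Every problem with at most three states has an exact reformulation of width one with gain $1/(24(n+1)^2)$.*

*Proof*: Take $Q=\{1,2,3\}$, and let $Y_t$ be the positions in the word
$$\big((123)^{t+1}(321)^{t+1}\big)^{t+1},$$
which consists of $2t+2$ blocks. We claim that every map $\pi:Q\to Q$ lifts to a nondecreasing map $Y_{t-1}\to Y_t$ taking positions labeled $i$ to positions labeled $\pi(i)$.

If $\pi$ is a permutation, the images of the old blocks alternate between cyclic shifts of $(123)^t$ and of $(321)^t$. Each fits inside a new block of the same orientation. We place them in consecutive new blocks, skipping the first if $\pi$ is odd.

If $\pi$ takes two values, one of them has a single preimage. After adjacent repetitions are merged, the image of an old block is an alternating word of length at most $2t+1$. Every new block contains an alternating subsequence of length $2t+2$ in those two letters, so the image fits. Constant maps are trivial.

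Every stochastic matrix is a mixture of maps. We start at a position whose label has distribution $\beta$, and read out the payoff of the final label. This is an ordered simulation of strength 1 and size $6(n+1)^2$, and Lemma 1 applies. QED.

### 6.2 FOUR STATES

We begin with the combinatorial obstruction. The set $Q=\{1,2,3,4\}$ has seven *splits* into two nonempty sides, three of them balanced. A *configuration* marks one side of each split as *on*. Consider a closed walk through configurations, in which each step flips one split.

For $i\ne j$, let $z_{ij}\in\{0,\dots,4\}$ count the on-sides that contain $i$ but not $j$. It changes by $\pm1$ whenever a split separating $i$ from $j$ is flipped. Group these flips, cyclically, into maximal *runs* in the same direction. A run is *short* if it has fewer than four flips.

**Lemma 3** *There is an absolute constant $w$ such that, among any $w$ consecutive steps of the walk (repeated periodically), some step belongs to a short run for some pair.*

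*Proof*: Consider a stretch with no such step. A full run flips each of its four splits once, and any two splits separate a common pair. So within the stretch, the numbers of flips of any two splits differ by at most two. Moreover:

(∗) If a side $B$ is switched on and later off within the stretch, then for all $i\in B$ and $j\notin B$, we have $z_{ij}=4$ at some moment in between.

Indeed, the first flip belongs to a full rising run, which must end before the second flip.

Write $Q=\{i,j,k,l\}$. By (∗), each complete period with $\{i,j\}$ on includes a moment with $z_{il}=4$, when $\{i,k\}$ is on, and a moment with $z_{jk}=4$, when $\{i,k\}$ is off. Thus any two balanced splits flip alternately, and all three flip in a fixed cyclic order.

The three balanced on-sides either all contain some element $i$, or all avoid some element $i$. Call these eight patterns $+i$ and $-i$. One flip changes the sign of the pattern, and flipping all three splits exchanges $+i$ with $-i$. The patterns therefore cycle through six values with alternating signs, omitting an opposite pair, say $\pm4$. Note that $z_{ij}=4$ is possible only in pattern $+i$ or $-j$.

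Choose $k\notin\{i,4\}$. A visit to $+i$ lies in a period with $\{i,k\}$ on. Away from the ends of the stretch, this period comprises three distinct patterns. By (∗) it includes a moment with $z_{i4}=4$, which must fall within the visit to $+i$. At that moment $\{4\}$ is off. The same argument, using the side $\{4,k\}$, shows that each visit to $-i$ includes a moment with $z_{4i}=4$, when $\{4\}$ is on.

Up to an additive constant, the split with side $\{4\}$ therefore flips at least as often as the three balanced splits together. Since all seven counts differ by at most two, they are all bounded. QED.

To turn this obstruction into a contraction, we use a second norm. Let $U$ be a finite union of intervals. Its *perimeter* is the number of changes of $\mathbf 1_U$ when the line is closed into a circle. For a finite signed measure $f$ of total mass zero and a real $k\ge0$, let $\Phi_f(k)$ be the supremum of $\mathbb Ef(U)$ over random $U$ with finitely many values and expected perimeter at most $k$. This function is nonnegative, nondecreasing, and concave in $k$, and it is a seminorm in $f$. Let $\|f\|_*$ be the norm of $\Phi_f$ in
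$$\mathcal H=L^2\big((0,\infty),\,dk/k^2\big).$$

Taking a preimage under a nondecreasing function does not increase perimeter, so a consistent edge cannot increase $\|f\|_*$. If $f$ is a difference of probability measures, then $\Phi_f(k)\le\min(1,k)$, so $\|f\|_*\le\sqrt2$. A half-line has perimeter 2, so every utility function satisfies
$$\int u\,df\le\Phi_f(2)\le\sqrt2\,\|f\|_* .\tag{6}$$

**Lemma 4** *There is an absolute $\delta>0$ with the following property. For distinct $i,j\in Q$, let $f_{ij}=-f_{ji}$ be measures of mass zero with $\|f_{ij}\|_*\le1$. For a side $B$, let $f_B$ be the average of the $f_{ij}$ over $i\in B$ and $j\notin B$. Then $\|f_B\|_*\le1-\delta$ for some $B$.*

*Proof*: Choose one side $B$ of each split, and one orientation $e=(i,j)$ of each pair. Given sets $U_B$, declare $B$ to be on at time $x$ iff $x\in U_B$. Sweeping around the circle, and performing simultaneous flips one at a time, gives a closed walk. With $n_B=|B|(4-|B|)$, we have
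$$\sum_Bn_Bf_B(U_B)=\sum_e\int z_e\,df_e .\tag{7}$$

Let $z_e$ have $T_e$ flips and $R_e$ runs. Then $R_e-T_e/4$ is at least a quarter of the number of its short runs. By Lemma 3, a walk of $T$ steps has at least $T/(3w)$ short runs in all. With $c=1/(18w)$, it follows that
$$\sum_e(R_e-T_e/4)\ge c\sum_eT_e/4 .\tag{8}$$

Define a set $V$ by entering it at the first flip of each rising run of $z_e$, and leaving it at the first flip of each falling run. Then $z_e-\mathbf 1_V$ takes values in $\{0,1,2,3\}$ and has variation $T_e-R_e$ along the walk. Taking its level sets, we can write $z_e$ as a sum of four indicators. One has perimeter at most $R_e$, and the other three have total perimeter at most $T_e-R_e$. Such a decomposition also exists when $z_e$ is constant.

Now let the $U_B$ be random, each with expected perimeter at most $k$. Put $t_e=\mathbb ET_e/4\le k$ and $d_e=\mathbb ER_e-t_e\ge0$, and abbreviate $\Phi_e=\Phi_{f_e}$. The decomposition gives
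$$\mathbb E\int z_e\,df_e\le\Phi_e(t_e+d_e)+3\Phi_e(t_e-d_e/3).$$
By concavity, the right side is nonincreasing in $d_e$, so it is at most $4\Phi_e(k)$. By (8), some $e$ has $d_e\ge ct_e$. For that pair the right side is at most $4\Phi_e(k)-\Lambda\Phi_e(k)$, where
$$\Lambda\Phi(k)=4\Phi(k)-\Phi((1+c)k)-3\Phi((1-c/3)k).$$
Concavity also gives $\Lambda\Phi_e\ge0$.

Let $A_B$ be the average of $\Phi_e$ over the pairs separated by $B$. Then $0\le\Phi_{f_B}\le A_B$, $\|A_B\|_{\mathcal H}\le1$, and $\sum_Bn_BA_B=4\sum_e\Phi_e$. Taking expectations and then suprema in (7), we find that pointwise
$$0\le\min_e\Lambda\Phi_e\le\sum_Bn_B\,(A_B-\Phi_{f_B}).\tag{9}$$

Suppose that $\|f_B\|_*>1-\delta$ for every $B$. Then
$$\|A_B-\Phi_{f_B}\|_{\mathcal H}^2\le\|A_B\|_{\mathcal H}^2-\|\Phi_{f_B}\|_{\mathcal H}^2\le2\delta .$$
Also, the mean of $\|\Phi_e-A_B\|_{\mathcal H}^2$ over the pairs separated by $B$ is at most $1-\|A_B\|_{\mathcal H}^2\le2\delta$. Any two pairs are separated by a common split. Hence every $\Phi_e$ lies within $O(\sqrt\delta)$ of $\Phi_{12}$, whose norm is $1-O(\sqrt\delta)$.

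Replacing $\Phi(k)$ by $\Phi(sk)$ multiplies the $\mathcal H$-norm by $\sqrt s$. So $\Lambda$ is a bounded operator, and (9) gives $\|\Lambda\Phi_{12}\|_{\mathcal H}=O(\sqrt\delta)$. But the triangle inequality gives
$$\|\Lambda\Phi_{12}\|_{\mathcal H}\ge\big(4-\sqrt{1+c}-3\sqrt{1-c/3}\big)\,\|\Phi_{12}\|_{\mathcal H},$$
and the coefficient is positive because the square root is strictly concave. This is a contradiction for small $\delta$. QED.

**Theorem 4** *Consider the four-state problem whose actions are all maps $Q\to Q$, which starts in state 1 and pays 1 in state 1 and 0 elsewhere. There is a constant $\rho<1$ such that, for every horizon $n$, every reformulation of width one has margin at most $2\rho^{\,n-1}$.*

*Proof*: Let $\rho=1-\delta$. Call $\nu-\nu'$ an *$(i,j)$-difference* at step $t$ if $\nu$ and $\nu'$ are mixtures of arrival distributions of $t$-step plans ending in states $i$ and $j$, respectively. We claim that every pair has such a difference of norm at most $\sqrt2\rho^{\,t-1}$. This is clear for $t=1$.

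Given these differences at step $t$, Lemma 4 supplies a side $B$ with $\|f_B\|_*\le\sqrt2\rho^{\,t}$. The measure $f_B$ compares plans ending in $B$ with plans ending outside it. Append to all these plans the action that sends $B$ to $i$ and its complement to $j$. Since the width is one, they all use the same edge, and the norm does not increase. This proves the claim.

At step $n$, a $(1,2)$-difference compares good plans with bad ones. The bound follows from (6). QED.

The restriction on width is needed here, since this problem is deterministic and four nodes per layer could track it.

## 7 DOUBLY STOCHASTIC TRANSITIONS

Both of our hard problems use actions that merge states. One might expect that permuting a large set of states would be just as difficult for an order-preserving process. In fact it is much easier.

**Theorem 5** *For each $S$ there is a constant $C_S$ such that every $S$-state problem with doubly stochastic transition matrices and horizon $n\ge2$ has an exact reformulation of width one with gain at least $\exp(-C_S\log^2n)$.*

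*Proof*: By Birkhoff's theorem, a doubly stochastic matrix is a mixture of permutation matrices. So step $t$ draws a random permutation $\pi_t$, and it suffices to recover the product $\pi_1\cdots\pi_n$. Let $\Gamma=S!$ and $D=\lfloor\Gamma\ln n\rfloor+1$.

The simulation starts with a uniformly random *guess* $(s_1,\dots,s_D)$ of $D$ permutations. It maintains $D$ levels, each holding a histogram of the permutations that it has received. Each $\pi_t$ is given to level 1. When level $d$ receives $\pi$, it increments the count of $\pi$. If $\pi\ne s_d$, it also passes $s_d^{\,c}\pi s_d^{-c}$ to the next level, where $c$ is its current count of $s_d$. Anything passed by level $D$ is discarded. By induction, at every moment level $d$ satisfies
$$(\text{product received})=(\text{product passed})\cdot s_d^{\,c}.\tag{10}$$

Let $Y_t$ consist of all tuples of a guess and $D$ histograms with entries at most $t$. Order it lexicographically, with the guess first and then levels $1,\dots,D$. The increment at level $d$ depends only on $\pi_t$, the guess, and the earlier levels. So each update preserves the order.

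At the end, call the guess *correct* if each $s_d$ is the most frequent permutation in histogram $d$, with ties broken by a fixed rule. The input to level $d$ depends on the guess only through $s_1,\dots,s_{d-1}$. Hence, for each sequence $\pi_1,\dots,\pi_n$, exactly one guess is correct. Under this guess, each level passes at most a $1-1/\Gamma$ fraction of what it receives. Since $n(1-1/\Gamma)^D<1$, nothing is discarded. By (10),
$$\pi_1\cdots\pi_n=s_D^{c_D}\cdots s_1^{c_1},$$
where $c_d$ is the final count of $s_d$ at level $d$.

Let the readout be $\beta\,s_D^{c_D}\cdots s_1^{c_1}g$ if the guess is correct, and 0 otherwise. The strength is $\Gamma^{-D}$ and the size is $\Gamma^D(n+1)^{\Gamma D}$, so Lemma 1 gives the result. QED.

## 8 RELATED WORK

The question studied here is posed in the final section of Wellman, Ford, and Larson (1995). Wurman and Wellman (1996) extend their algorithm to heuristic search and apply it to factory scheduling, again assuming monotone path costs. We know of no earlier bounds on the cost of achieving consistency by reformulation.

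The closest precedent for Theorem 1 is Turakainen's (1969) conversion of weighted automata into probabilistic ones. It too preserves comparisons with a threshold while shrinking them exponentially, although its goal is stochasticity rather than monotonicity. The moment estimate behind (1) is the fourth moment method of Berger (1997).

Once its edge functions are fixed, a width-one network with a deadline is a *monotone read-once branching program* in the sense of Meka and Zuckerman (2013). They approximate such programs by narrow ones in order to construct pseudorandom generators. Doron et al. (2021) study order-preserving programs with a constant number of states per layer. Our lower bounds allow any number of arrival times, which play the role of those states. Lee, Pyne, and Vadhan (2023) ask analogous simulation questions for regular and permutation programs.

Our analytic tools come from the geometry of Banach spaces. Norms that cannot increase when adjacent coordinates are merged were studied by Brunel and Sucheston (1975). James constructed nonreflexive spaces that are uniformly nonoctahedral (1974) and of type 2 (1978), and Pisier and Xu (1987) obtained such spaces by interpolation. Lemma 2 belongs to this work, and Lemma 4 is in the spirit of James's first result. The choice of $Z$ in Theorem 2 is the blockwise-density argument of Göös et al. (2016). The rewriting rule in Theorem 5 is the classical Reidemeister–Schreier rule from group theory.

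What is new here is the connection between these norms and stochastic consistency, and the resulting bounds on reformulation in Theorems 1 through 5.

## 9 DISCUSSION AND EXTENSIONS

For finite-horizon open-loop problems, stochastic consistency places no restriction on how plans can be ranked. It does restrict how far apart their utilities can be. In the worst case, a reformulation that keeps the differences visible must use exponentially many nodes, as explicit tracking of the state distribution does.

Our lower bounds concern reformulations in which actions become edges in their original order. They do not apply to reductions in which a path repeats the plan or supplies extra information about it, and they are not bounds on running time. Nor do we claim that dominance pruning is fast on the networks that we construct.

Two quantitative questions remain. Theorem 2 allows $N$ nodes per layer to improve the rate of decay by a factor of order $\sqrt{\log N}$, and we do not know whether this can be attained. We also do not know whether the quasi-polynomial loss in Theorem 5 is necessary.
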